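# Dissipativity-preserving model reduction via autoencoders: existence and sharp latent dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The $a$-dimensional solution set of a parametric ordinary differential equation (ODE) can be encoded without loss by $2a+1$ latent variables. We determine when the reduced equation can also be dissipative, that is, have a negative one-sided Lipschitz constant, and how many variables this takes. On a compact invariant manifold, a smooth dissipative reduction exists if and only if the vector fields contract a common Riemannian metric. If the original problem is dissipative, with stiffness ratio $\kappa$ and a secant set of Gaussian width $w$, a linear encoder with $\mathcal O(\kappa^2w^2)$ variables preserves dissipativity. This order is optimal among all encoders, however nonlinear or ill-conditioned, already for linear ODEs with one parameter. Finally, we study an advection–diffusion equation with fractional diffusion of strength $\varepsilon$, whose solution manifold is a two-dimensional disc. The smallest dissipative reduction has size of order $1/\varepsilon$.

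## 1 Introduction

Parametric ODEs of large size arise whenever an evolution problem is discretized in space and solved for many values of its coefficients. Autoencoder-based reduction replaces such a system by a small latent ODE and recovers the state with a decoder [9, 15]. Its appeal is that the latent dimension is governed by the number of parameters rather than by the Kolmogorov width [10].

Ballini, Gambarini, Fumagalli, Formaggia, Scotti and Zunino [3] analyze this strategy for a single encoder, shared by all times and parameters. With $a-1$ parameters and a locally injective solution map, they bound the latent dimension by $2a+1$. Their nonlinear stability analysis needs more: the latent right-hand side must have a negative one-sided Lipschitz constant. They observe that this property need not be inherited from the original equation and suggest enforcing it by a penalty during training [3, Section 5.5]. They leave the relation between autoencoder and stability as an open direction. Related models impose contractivity by design [12], and experiments indicate that the latent geometry affects whether stable dynamics can be learned [18].

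A penalty can succeed only if an exact and dissipative reduction of the chosen size exists. For one vector field, existence is understood. A field that contracts a Riemannian metric in the sense of [16] can be transformed into a stable linear system of the same dimension, as shown by Yi and Manchester [22], building on [13]. That transformation depends on the vector field, so it does not give an encoder shared by a parametric family.

A second line of work concerns distances rather than dynamics. Random projections embed manifolds almost isometrically [4] and, together with Kirszbraun's theorem, yield stable autoencoders [8]. Larsen and Nelson [14] proved that the Johnson–Lindenstrauss dimension is optimal among maps that nearly preserve distances. Their theorem does not apply here, because a dissipative encoder may distort distances arbitrarily. Lower bounds for maps that preserve only the order of distances are given in [2, 5, 6], for exact orders or for general metric spaces.

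We characterize the families that admit a smooth dissipative reduction, and we determine the worst-case latent dimension up to absolute constants. The dimension is quadratic in the stiffness ratio and cannot be bounded by any function of $a$. We then show that an obstruction of the same kind occurs on a smooth invariant disc of a linear partial differential equation.

Section 2 fixes the setting and summarizes the results. Section 3 treats existence, Section 4 the latent dimension, and Section 5 the advection–diffusion problem. Routine computations are collected in Appendix A.

## 2 Problem setup

We use the notation of [3]. The *$N$-ODE* is
$$\dot u_N=F_N(u_N;\mu),\qquad u_N(0)\in U_\mu,\qquad t\in[0,T], \tag{1}$$
where $\mu$ ranges in a compact set $\mathcal P$ and $U_\mu$ is a set of admissible initial states, possibly a single point. The union of all trajectories is denoted by $\mathcal M$. For a family $G(\cdot\,;\mu)$ of maps, $L_G$ and $\nu_G$ are the least constants such that
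$$\|G(x;\mu)-G(y;\mu)\|\le L_G\|x-y\|,\qquad \langle G(x;\mu)-G(y;\mu),x-y\rangle\le\nu_G\|x-y\|^2$$
for all $\mu$ and all $x,y$ in the domain. For $F_N$, the domain is taken to be $\mathcal M$. The family is *dissipative* if $\nu_G<0$. Latent norms are always Euclidean.

**Definition 1 (Exact reduction).** An exact reduction of size $n$ consists of an injective encoder $\Psi':\mathcal M\to\mathbb R^n$ and of vector fields $F_n(\cdot\,;\mu)$ on $\Psi'(\mathcal M)$ such that, for every solution of (1), $u_n=\Psi'(u_N)$ solves the *$n$-ODE* $\dot u_n=F_n(u_n;\mu)$. The decoder $\Psi$ is the inverse of $\Psi'$.

For a differentiable encoder one takes $F_n=(J_{\Psi'}F_N)\circ\Psi$, as in [3]. We write
$$\rho(x,y)=\|\Psi'(x)-\Psi'(y)\|.$$
Let $x(t),y(t)$ be solutions of (1), or time shifts of solutions, with the same $\mu$. Differentiating $\rho^2$ gives
$$\rho(x(t),y(t))\le e^{\nu_{F_n}t}\rho(x(0),y(0)). \tag{2}$$
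Our lower bounds use the $n$-ODE only through (2).

**Observation 1.** Dissipativity makes algebraically stable Runge–Kutta schemes nonexpansive for every timestep [11]. It makes Forward Euler contractive for $\Delta t<2|\nu_{F_n}|/L_{F_n}^2$ [3]. Numerical solutions may leave $\Psi'(\mathcal M)$, but a Lipschitz dissipative field extends to $\mathbb R^n$ with one-sided constant at most $\nu_{F_n}/2$; see Appendix A.

### 2.1 Detailed outline

- **Theorem 1.** *Existence.* On a compact invariant manifold, a smooth dissipative reduction exists if and only if there is a contraction metric common to all parameters.
- **Theorem 2.** *Sharp latent dimension.* For a dissipative $N$-ODE, put $\kappa=L_{F_N}/|\nu_{F_N}|$ and let $w$ be the Gaussian width of its secants. The worst-case size of the smallest dissipative reduction is of order $\kappa^2w^2$.
- **Theorem 3.** *Advection–diffusion.* For a problem that has an exact reduction with $n=2$, the smallest dissipative reduction has size of order $1/\varepsilon$. If $n\le\varepsilon^{-\theta}$ with $0\le\theta<1$, then $\nu_{F_n}\ge(1-\theta)/4-o(1)$ as $\varepsilon\to0$.

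## 3 Existence of a dissipative $n$-ODE

In this section $\mathcal M$ is a compact connected smooth manifold, possibly with boundary, and $U_\mu=\mathcal M$. The field $F_N$ is smooth in $(u_N,\mu)$, and $\mathcal M$ is forward invariant for every $\mu$. The $N$-ODE itself need not be dissipative.

**Theorem 1 (Existence).** *The following are equivalent.*

*(i) For some $n$, a smooth embedding $\Psi':\mathcal M\to\mathbb R^n$ gives $\nu_{F_n}<0$.*

*(ii) There are a smooth Riemannian metric $g$ on $\mathcal M$ and $c>0$ such that the Lie derivatives satisfy $\mathcal L_{F_N(\cdot;\mu)}g\le-2cg$ for all $\mu$.*

An isometric embedding of $g$ handles nearby states only. To handle distant states, we first make them all equidistant and then perturb their distances by a Lyapunov function. A finite version of this device realizes any ordering of distances by perturbing a regular simplex; see [5].

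We use the Wendland function $\varphi=\varphi_{D,2}$ [21, Chapter 9 and Theorem 10.35], which has the following properties:

- it vanishes on $[1,\infty)$;
- $d\varphi/ds=-s\psi(s)$, where $\psi$ is continuous, positive on $[0,1)$ and zero on $[1,\infty)$;
- the Fourier transform of $\varphi(\|x\|)$ on $\mathbb R^D$ lies between two positive multiples of $(1+\|\xi\|)^{-D-5}$.

*Proof.* For (i)$\Rightarrow$(ii), let $g$ be the pullback of the Euclidean metric. Letting $y\to x$ along a tangent vector $v$ in the definition of $\nu_{F_n}$ gives $\mathcal L_{F_N}g(v,v)\le2\nu_{F_n}g(v,v)$.

Now assume (ii). For a function $V$ on $\mathcal M\times\mathcal M$, let $\mathscr DV$ be its derivative along a pair of solutions with the same $\mu$. All estimates below are uniform in $\mu$.

*Step 1: nearby states.* By Nash's theorem [17], we may regard $(\mathcal M,g)$ as a Riemannian submanifold of some $\mathbb R^D$. Call $F$ the vector field in these coordinates. Then (ii) says that $\langle dF(v),v\rangle\le-c\|v\|^2$ for tangent vectors $v$. By compactness, there is $r>0$ such that
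$$\langle F(x)-F(y),x-y\rangle\le-\tfrac c2\|x-y\|^2\qquad\text{if }\|x-y\|\le r. \tag{3}$$

*Step 2: distant states.* Let $d$ be the length distance of $\mathcal M$. It is Lipschitz and satisfies $d(x,y)\ge\|x-y\|$. The flows keep curves in $\mathcal M$ and multiply their lengths by at most $e^{-ct}$. Hence $\mathscr Dd\le-cd$ almost everywhere. Mollification (Appendix A) gives a smooth symmetric $V_0$ with $\mathscr DV_0\le-cd+cr/4$.

Multiply $V_0$ by a smooth function of $\|x-y\|$ that equals $0$ below $r/4$ and $1$ above $r/2$. Extend the product to a symmetric $V\in C_c^\infty(\mathbb R^D\times\mathbb R^D)$. On $\mathcal M\times\mathcal M$,
$$V=0\ \text{ if }\|x-y\|\le r/4,\qquad \mathscr DV\le-cr/4\ \text{ if }\|x-y\|\ge r/2. \tag{4}$$

*Step 3: an encoder into Hilbert space.* Let $\mathcal H$ be the Hilbert space with reproducing kernel $\varphi(\|x-y\|/r)$. By the Fourier bounds, $\mathcal H$ is $H^{(D+5)/2}(\mathbb R^D)$ with an equivalent norm, and $\Theta(x)=\varphi(\|\cdot-x\|/r)$ is a $C^2$ map into $\mathcal H$.

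Since $V\in\mathcal H\otimes\mathcal H$, there is a bounded symmetric operator $B$ with $V(x,y)=\langle B\Theta(x),\Theta(y)\rangle$. For $0<\delta\le1/(2\|B\|+1)$, put $\Theta_\delta=(I-\delta B)^{1/2}\Theta$. As $V$ vanishes on the diagonal of $\mathcal M\times\mathcal M$,
$$k(x,y):=\|\Theta_\delta(x)-\Theta_\delta(y)\|^2=2\varphi(0)-2\varphi(\|x-y\|/r)+2\delta V(x,y).$$
Therefore
$$\mathscr Dk=2r^{-2}\psi(\|x-y\|/r)\,\langle F(x)-F(y),x-y\rangle+2\delta\,\mathscr DV.$$

By (3), the first term is nonpositive everywhere. For $\|x-y\|\le r/2$ it is at most $-c_1\|x-y\|^2$, with $c_1>0$ independent of $\delta$. By (4), the second term vanishes for $\|x-y\|\le r/4$, is $\mathcal O(\delta)$ up to $r/2$, and is at most $-\delta cr/2$ beyond. Moreover, $k\ge\frac12\|\Theta(x)-\Theta(y)\|^2$. For a small fixed $\delta$ we thus obtain $c_2>0$ with
$$k\ge c_2\|x-y\|^2,\qquad \mathscr Dk\le-c_2\|x-y\|^2\qquad\text{on }\mathcal M\times\mathcal M. \tag{5}$$

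*Step 4: finite dimension.* We have
$$\mathscr Dk=2\langle (d\Theta_\delta F)(x)-(d\Theta_\delta F)(y),\,\Theta_\delta(x)-\Theta_\delta(y)\rangle.$$
A perturbation of $\Theta_\delta$ of $C^2$ size $\eta$ therefore changes $k$ and $\mathscr Dk$ by $\mathcal O(\eta)\|x-y\|^2$. For small $\eta$, (5) persists with $c_2/2$.

The derivatives of $\Theta_\delta$ up to order two range in a compact subset of $\mathcal H$. Hence its projections onto the first $n$ vectors of an orthonormal basis converge to it in $C^2$. Take $n$ large and let $\Psi'$ be a smooth $C^2$ approximation of this projection. The first inequality in (5) makes $\Psi'$ an embedding. The second gives $\nu_{F_n}<0$, since $\Psi'$ is Lipschitz. ∎

## 4 Latent dimension of a dissipative $n$-ODE

We return to the general setting (1) and assume $\nu_{F_N}<0$ and $L_{F_N}<\infty$. From now on, $c$ and $C$ denote positive absolute constants whose values may change.

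**Definition 2 (Stiffness ratio and secant width).** We set $\kappa=L_{F_N}/|\nu_{F_N}|$. The secant set $\mathcal S$ consists of the vectors
$$\frac{x-y}{\|x-y\|},\qquad\frac{F_N(x;\mu)-F_N(y;\mu)}{L_{F_N}\|x-y\|},\qquad x\ne y\in\mathcal M,\ \mu\in\mathcal P. \tag{6}$$
Its width is $w=\mathbb E\sup_{s\in\mathcal S}\langle\gamma,s\rangle$, where $\gamma$ is a standard Gaussian vector.

For a regular $a$-manifold and $p$ parameters, $w^2$ is at most $a+p$ times the logarithm of a regularity constant; see Appendix A. It has no explicit dependence on $N$.

**Theorem 2 (Sharp latent dimension).**

*(a) Every dissipative $N$-ODE has an exact reduction with a linear encoder such that*
$$n\le C\kappa^2w^2,\qquad \nu_{F_n}\le\tfrac12\nu_{F_N},\qquad L_{F_n}\le2L_{F_N},\qquad L_\Psi L_{\Psi'}\le2.$$

*(b) Let $\bar\kappa\ge C$ and $\bar w^2\ge C\log\bar\kappa$. There is a dissipative problem*
$$\dot u_N=A(\mu)u_N+b(\mu),\qquad u_N(0)=u_{N0}(\mu),$$
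*smooth in one real parameter, with $\kappa\le\bar\kappa$ and $w\le\bar w$, whose solution map $(t,\mu)\mapsto u_N$ is an immersion, and for which every exact reduction with $\nu_{F_n}\le0$ has*
$$n\ge c\,\bar\kappa^2\bar w^2.$$

In (b) we have $a=2$ and a locally injective solution map, so five variables suffice to encode $\mathcal M$. No regularity of the encoder is assumed, and $F_n$ may depend on $\mu$ in any way.

### 4.1 Linear encoders

*Proof of Theorem 2(a).* For an $n\times N$ standard Gaussian matrix $G$ and a bounded symmetric set $\mathcal T$, the matrix deviation inequality [20, Theorem 9.1.1] states that
$$\mathbb E\sup_{x\in\mathcal T}\big|\|Gx\|-\sqrt n\|x\|\big|\le C\,\mathbb E\sup_{x\in\mathcal T}\langle\gamma,x\rangle.$$
Take $\mathcal T=\mathcal S+\mathcal S$, which has radius at most $2$ and width $2w$. Let $n=\lceil C\kappa^2w^2\rceil$; the rounding is harmless because $\kappa w\ge\sqrt{2/\pi}$. Some realization of $\Psi'=G/\sqrt n$ then changes all norms on $\mathcal T$ by at most $1/(10\kappa)$. By polarization,
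$$|\langle\Psi's,\Psi'\tilde s\rangle-\langle s,\tilde s\rangle|\le\frac1{4\kappa}\qquad(s,\tilde s\in\mathcal S).$$
If $s,\tilde s$ are the two vectors in (6), then $\langle s,\tilde s\rangle\le-1/\kappa$. Hence
$$\tfrac34\le\|\Psi's\|^2\le\tfrac54,\qquad\|\Psi'\tilde s\|^2\le\tfrac54,\qquad\langle\Psi's,\Psi'\tilde s\rangle\le-\tfrac3{4\kappa}.$$
These inequalities give all the claims for $F_n=\Psi'F_N\circ\Psi$. ∎

### 4.2 Preliminary properties

The lower bound uses two rank estimates. The first is due to Alon [1, Theorem 1.1].

**Lemma 1 (Perturbed identity).** *A real $K\times K$ matrix with diagonal entries at least $1$ and other entries at most $\delta$ in absolute value, where $K^{-1/2}\le\delta<1/4$, has rank at least $c\log K/(\delta^2\log(1/\delta))$.*

The second is a matrix form of the encoding argument of Larsen and Nelson [14].

**Lemma 2 (Sign patterns with bounded ratio).** *Let $K\ge10$, $1\le k<K$ and $Q=K^2$. There are $k$-element sets $S_1,\dots,S_Q\subset\{1,\dots,K\}$ such that every $Q\times K$ matrix $Y$ with*
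$$Y_{lj}\in[-5,-1]\ \text{ for }j\in S_l,\qquad Y_{lj}\in[1,5]\ \text{ for }j\notin S_l$$
*has rank at least $\frac k4\log(K/k)$.*

*Proof.* Fix $1\le r\le K$. We count the sign patterns of matrices of rank at most $r$ whose entries have modulus in $[1,5]$.

Among the rows, choose a basis of the row space of maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Round the entries of the basis rows to multiples of $1/(2r)$, and let $W$ be the span of the rounded rows. There are at most $(21r)^{rK}$ possibilities for $W$.

In the maximum norm, each row is within $1/4$ of the ball of radius $6$ in $W$. By volume comparison, this ball has a $1/2$-net of at most $25^r$ points; fix one for each $W$. Each row is within $3/4$ of a net point and so has the same signs.

There are thus at most $(21r)^{rK}25^{rQ}\le e^{4rQ}$ patterns. The number of choices of $(S_l)$ is at least $(K/k)^{kQ}$, which is larger when $r<\frac k4\log(K/k)$. ∎

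### 4.3 Encoders that preserve only comparisons of distances

For a large integer $k$, define $\eta$ and $\varepsilon$ by
$$e^{-4\eta}=1-k^{-1/2},\qquad\varepsilon=\eta/13.$$
Then $c\varepsilon^{-2}\le k\le\varepsilon^{-2}$. We call a triple $(x,y,z)$ *admissible* if $x\neq y$ and
$$e^{-1}\|x-y\|\le\|y-z\|\le e^{-\varepsilon}\|x-y\|.$$

**Proposition 1 (Order-preserving encoders).** *For every integer $K\ge\varepsilon^{-5}$ there is $X\subset\mathbb R^K$, with $|X|\le K^{13}$, having the following property. If $\Psi':X\to\mathbb R^n$ is injective and $\rho(y,z)\le\rho(x,y)$ for all admissible triples in $X$, then $n\ge c\,\varepsilon^{-2}\log K$.*

Such a map may rescale distances by an unknown monotone function. We therefore place the configuration of [14] at many scales and select a scale after the map is given.

*Proof.* *Step 1: the set.* With $S_l$ from Lemma 2, put $y_l=k^{-1/2}\sum_{j\in S_l}e_j$. Let $I=\lfloor(\log2)/\eta\rfloor$. For integers $|i|\le I$, a pair of points has *level $i$* if its distance is $e^{i\eta}$. All these distances lie in $[1/2,2]$. Let
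$$Z_i=\frac{e^{i\eta}}{\sqrt2}\{e_1,\dots,e_K,y_1,\dots,y_Q\}.$$
In $Z_i$, the copies of two distinct $e_j$ have level $i$. The copies of $y_l$ and $e_j$ have level $i-2$ if $j\in S_l$, and level $i$ otherwise.

Let $X_0$ consist of all the $Z_i$ and of two more points that join one pair of level $I$ by three steps of level $-1$. It has at most $K^3$ points and diameter at most $6$.

Take any pairs $(x,y)$ and $(z,v)$ in $X_0$, the second of lower level than the first, with distances $\lambda_0$ and $\lambda_{13}$. Join $y$ to $z$ by twelve segments of successive lengths
$$\lambda_j=\lambda_0^{1-j/13}\lambda_{13}^{j/13},\qquad j=1,\dots,12.$$
Such a path exists, because none of the numbers $\lambda_1,\dots,\lambda_{12},\|y-z\|$ exceeds the sum of the others. Any three consecutive points of the sequence $x,y,\dots,z,v$ form an admissible triple. Let $X$ be $X_0$ together with the vertices of all these paths.

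*Step 2: monotonicity.* Following the paths gives $\rho(z,v)\le\rho(x,y)$ whenever $(z,v)$ has lower level than $(x,y)$. Let $m_i>0$ be the minimum of $\rho^2$ over the pairs of level $i$ in $X_0$. For $-I\le i<I$, every such pair satisfies
$$m_i\le\rho^2\le m_{i+1}.$$
The three-step path gives $m_I\le9m_0$. Put $D_i=m_{i+1}-m_i\ge0$, and maximize $2^{-|i|}D_i$ over $|i|\le I-1$.

*Step 3: a scale with regular increments.* Suppose the maximum is positive and attained at some $|i|\le I-2$. Then $D_{i\pm1}\le2D_i$. Using the copies of $y_l$ and $e_j$ in $Z_{i+1}$, define
$$Y_{lj}=\frac{2\rho(y_l,e_j)^2-m_i-m_{i+1}}{D_i}.$$
This matrix satisfies the conditions of Lemma 2. Expanding the squared distances shows that its rank is at most $n+2$. Hence $n+2\ge\frac k4\log(K/k)\ge c\varepsilon^{-2}\log K$.

*Step 4: an almost regular simplex.* In the remaining case,
$$D_0\le2^{1-I}m_I\le18\cdot2^{-I}m_0\le\tfrac12\varepsilon^2m_0,$$
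since $I$ is of order $1/\varepsilon$. Using the copies in $Z_0$, put $v_j=\Psi'(e_j)-\Psi'(e_K)$ for $j<K$. The matrix with entries $2\langle v_j,v_l\rangle/m_0-1$ has rank at most $n+1$. Its diagonal entries are at least $1$, and its other entries have modulus at most $2D_0/m_0\le\varepsilon^2$. Lemma 1 gives
$$n+1\ge\frac{c\,\varepsilon^{-4}\log K}{\log(1/\varepsilon)}.$$
In both cases the claim follows for large $k$. ∎

### 4.4 Construction of the $N$-ODE

*Proof of Theorem 2(b).* *Step 1: one trajectory for each triple.* Let $(x,y,z)$ be an admissible triple of $X$. Identify an affine plane containing it with $\mathbb C$, and write
$$\frac{z-y}{y-x}=e^\beta,\qquad-1\le\operatorname{Re}\beta\le-\varepsilon,\quad|\operatorname{Im}\beta|\le\pi.$$
With $o=x+(y-x)/(1-e^\beta)$, the spiral $u(t)=o+e^{\beta t}(x-o)$ visits $x,y,z$ at times $0,1,2$. It solves $\dot u=A(u-o)$, where $A$ is multiplication by $\beta$ along the plane and by $-\varepsilon$ on its orthogonal complement. Thus
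$$A+A^\top\le-2\varepsilon I,\qquad\|A\|\le4. \tag{7}$$

*Step 2: one parameter.* Number the admissible triples $1,\dots,P$, with $P\le K^{39}$. Call $A_m$, $b_m=-A_mo_m$ and $x_m$ the corresponding data. On $\mathcal P=[1,P]$ choose a smooth partition of unity $\chi_m$, with $\chi_m$ supported in $(m-1,m+1)$. Set $T=2$ and
$$A(\mu)=\sum_m\chi_m(\mu)A_m,\qquad b(\mu)=\sum_m\chi_m(\mu)b_m,\qquad u(0)=\sum_m\chi_m(\mu)x_m.$$
Append one complex variable $\zeta$, with $\dot\zeta=-\varepsilon\zeta$ and $\zeta(0)=e^{2\pi i\mu}-1$. Conditions (7) are convex, so the resulting system is dissipative with $\kappa\le4/\varepsilon$.

For noninteger $\mu$, the derivatives $\partial_t\zeta$ and $\partial_\mu\zeta$ are linearly independent over $\mathbb R$. For integer $\mu$ we have $\partial_t\zeta=0$, $\partial_\mu\zeta\ne0$ and $\dot u\ne0$. The solution map is therefore an immersion.

*Step 3: the width.* Let $W_m$ be the linear span of the planes of triples $m$ and $m+1$ and of the $\zeta$-plane, so that $\dim W_m\le8$. For $\mu\in[m,m+1]$, this space contains the initial state, $b(\mu)$, and the range of $A(\mu)+\varepsilon I$. Hence it contains the solution.

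It follows that $\mathcal S$ lies in the unit balls of at most $P^3$ subspaces $W_{m_1}+W_{m_2}+W_{m_3}$. Gaussian concentration gives
$$w\le\sqrt{24}+\sqrt{6\log P}\le C_1\sqrt{\log K},$$
with an absolute constant $C_1$.

*Step 4: conclusion.* For integer $\mu$ we have $\zeta=0$, so $X\times\{0\}\subset\mathcal M$. Apply (2) to a spiral and its time shift by $1$. If $\nu_{F_n}\le0$, this gives $\rho(y,z)\le\rho(x,y)$ for every admissible triple. Proposition 1 yields $n\ge c\varepsilon^{-2}\log K$.

Finally, choose $k$ so that $4/\bar\kappa\le\varepsilon\le8/\bar\kappa$, and take $K=\lfloor\exp(\bar w^2/C_1^2)\rfloor$. The assumption on $\bar w$ ensures $K\ge\varepsilon^{-5}$. ∎

**Observation 2.** The trajectories in this example cross one another, but crossings are not needed once the autoencoder has bounded conditioning. Append the two variables $\tau e^{-\varepsilon t}(1,\mu)$, which make the solution map globally injective. Fix $R\ge1$. For small $\tau>0$, the lower bound still holds for all reductions with $L_\Psi L_{\Psi'}\le R$. Otherwise, rescale and translate the encoders and let $\tau\to0$. Their values on the finitely many lifts of the triples converge along a subsequence to an injective map on $X$ that contradicts Proposition 1.

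## 5 Test case: an advection–diffusion equation

We now consider a smooth invariant manifold, on which the smallest dissipative reduction can be determined up to constants.

### 5.1 The model

On the circle $\mathbb R/2\pi\mathbb Z$, let $u$ have mean one and solve
$$\partial_tu+\partial_\theta(v_\mu u)=-\varepsilon(-\partial_\theta^2)^{1/2}u,\qquad v_\mu(\theta)=\omega+\operatorname{Im}(he^{-i\theta}). \tag{8}$$
The parameter is $\mu=(\omega,h)\in\mathbb R\times\mathbb C$, with $|\omega|\le1$ and $|h|\le1$. The coefficients $Z_k=\frac1{2\pi}\int ue^{ik\theta}d\theta$ satisfy $Z_0=1$ and
$$\dot Z_k=k\Big[(i\omega-\varepsilon)Z_k+\tfrac12(hZ_{k-1}-\bar hZ_{k+1})\Big],\qquad k\ge1. \tag{9}$$

We measure the difference $W_k$ of two solutions in the Hilbert norm $\|W\|^2=\sum_{k\ge1}|W_k|^2/k$ of $H^{-1/2}$. The transport terms telescope, so
$$\tfrac12\tfrac d{dt}\|W\|^2=-\varepsilon\sum_{k\ge1}|W_k|^2\le-\varepsilon\|W\|^2.$$
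The problem is therefore dissipative.

The Poisson kernels, given by $Z_k=z^k$, form an invariant manifold on which
$$\dot z=(i\omega-\varepsilon)z+\tfrac12(h-\bar hz^2). \tag{10}$$
This is the reduction of Ott and Antonsen [19]; its connection with hyperbolic geometry is developed in [7]. The disc $\mathbb B=\{|z|\le r_\varepsilon\}$, where $r_\varepsilon=\sqrt{1+\varepsilon^2}-\varepsilon$, is forward invariant for every $\mu$. We take the corresponding Poisson kernels as initial states for every $\mu$, and identify $\mathcal M$ with $\mathbb B$.

The linear encoder $u\mapsto Z_1$ gives an exact reduction with $n=2$. Its one-sided Lipschitz constant is $r_\varepsilon-\varepsilon$, which is close to $1$.

**Theorem 3 (Advection–diffusion).** *For sufficiently small $\varepsilon$ the following hold.*

*(a) A linear encoder with $n=2\lceil16/\varepsilon\rceil$ gives an exact reduction with $\nu_{F_n}\le-\varepsilon/2$ and $L_\Psi L_{\Psi'}\le2$.*

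*(b) Every exact reduction with a continuous encoder and $\nu_{F_n}\le0$ has $n\ge c/\varepsilon$.*

*(c) If $0\le\lambda\le1/4$, every exact reduction with a continuous encoder and $\nu_{F_n}\le\lambda$ has*
$$n\ge\frac{c\,\varepsilon^{-1+4\lambda}}{\log^3(1/\varepsilon)}.$$

### 5.2 A linear encoder

*Proof of Theorem 3(a).* Let $m=\lceil16/\varepsilon\rceil$ and $b_k=1-(k-1)/m$ for $1\le k\le m+1$. Define
$$\Psi'(u)=\big(\sqrt{b_k/k}\,Z_k\big)_{k=1}^m\in\mathbb C^m.$$
For $x,y\in\mathbb B$ put $W_k=x^k-y^k$. The identity $W_{j+l}=x^jW_l+y^lW_j$ gives
$$|W_k|^2\le2r_\varepsilon^{k-1}\big(|W_{\lfloor k/2\rfloor}|^2+|W_{\lceil k/2\rceil}|^2\big).$$
As $k$ varies, each index $j\ge1$ appears four times on the right, always with $j\le k$. Also $b_j\ge1/2$ for $j\le m/2+1$, and $r_\varepsilon\le e^{-\varepsilon/2}$. Therefore
$$\sum_{k\le m+1}|W_k|^2\le16\sum_{k\le m}b_k|W_k|^2,\qquad\sum_{k>m/2+1}\frac{|W_k|^2}k\le8e^{-4}\|W\|^2\le\tfrac12\|W\|^2.$$

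The second estimate gives $\frac12\|W\|\le\rho(x,y)\le\|W\|$. By (9), summation by parts and the first estimate,
$$\begin{aligned}\tfrac12\tfrac d{dt}\rho^2&=-\varepsilon\sum_{k\le m}b_k|W_k|^2-\frac1{2m}\sum_{k\le m}\operatorname{Re}(hW_k\overline{W_{k+1}})\\&\le-\Big(\varepsilon-\frac8m\Big)\sum_{k\le m}b_k|W_k|^2\le-\frac\varepsilon2\rho^2.\qquad∎\end{aligned}$$

### 5.3 Steering pairs of states

We say that $(x,y)$ can be *steered* to $(\tilde x,\tilde y)$ in time $t$ if a finite succession of flows (10), of total duration $t$, maps $x$ to $\tilde x$ and $y$ to $\tilde y$. If $\nu_{F_n}\le\lambda$, applying (2) to each flow gives
$$\rho(\tilde x,\tilde y)\le e^{\lambda t}\rho(x,y). \tag{11}$$
Each flow has a constant parameter, so (11) needs no assumption about time-dependent parameters. By *waiting* we mean the flow with $\mu=0$, namely $z\mapsto e^{-\varepsilon t}z$.

Let $d$ be the distance of the hyperbolic metric $2|dz|/(1-|z|^2)$, and let
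$$q(x,y)=\sinh\frac{d(x,y)}2=\frac{|x-y|}{\sqrt{(1-|x|^2)(1-|y|^2)}}.$$
Along every flow (Appendix A),
$$\frac d{dt}\log q=-\varepsilon\Big(\frac1{1-|x|^2}+\frac1{1-|y|^2}-1\Big)<0. \tag{12}$$
In polar coordinates, with $h=\pm e^{i\phi}$, equation (10) reads
$$\dot r=\pm\frac{1-r^2}2\cos(\theta-\phi)-\varepsilon r,\qquad\dot\theta=\omega\mp\frac{1+r^2}{2r}\sin(\theta-\phi). \tag{13}$$
We put $\delta=100\varepsilon$, $\mathbb B_\delta=\{|z|\le1-\delta\}$, $\Lambda=\log(1/\varepsilon)$ and $s_1=1/360$.

**Lemma 3 (Transfer of a short pair).** *Let $0<s\le s_1$. Suppose that $|x|=|y|\in[1-3\delta,1-\delta]$ and $s\le q(x,y)\le4s$. If $\tilde x\in\mathbb B_\delta$ and $d(\tilde x,\tilde y)=s$, then $(x,y)$ can be steered to $(\tilde x,\tilde y)$ in time at most $2\Lambda+C$.*

*Proof.* The function $\log(1-|z|^2)$ is $1$-Lipschitz for $d$, and $q\le1/2$ implies $d\le1$. So, while $q\le1/2$, the rate in (12) has modulus at most $4\varepsilon/(1-r^2)$, where $r$ is the modulus of the first point.

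Take $\omega=0$ and $h=\pm e^{i\phi}$, with $\phi$ the argument of the first point. By (13), that point moves radially outward or inward. For $r\le1-\delta$,
$$\frac1{|\dot r|}\le\frac2{1-r^2}+\frac{8\varepsilon}{(1-r^2)^2}\le\frac4{1-r^2}.$$
A radial trip between $0$ and a point of $\mathbb B_\delta$ therefore takes time at most $\log(2/\delta)+8\varepsilon/\delta\le\Lambda$. During the trip, $\log q$ decreases by at most
$$\int_0^{1-\delta}\frac{16\varepsilon\,dr}{(1-r^2)^2}\le0.16.$$

Run the outward trip backward from $(\tilde x,\tilde y)$. Initially $q=\sinh(s/2)$, so by continuity $q$ remains in $[s/2,0.6s]$. The second point stays within distance $1$ of $\mathbb B_\delta$, hence in $\mathbb B$. We obtain a pair $(0,v)$ with $s/2\le q(0,v)\le0.6s$ that is steered to $(\tilde x,\tilde y)$.

Starting from $(x,y)$, wait for a time $\tau$, move the first point radially to $0$, and then apply $\mu=(\omega,0)$ for time $\pi$. The final value of $q$ is continuous in $\tau$ and independent of $\omega$. For $\tau=0$ it is at least $e^{-0.16-4\pi\varepsilon}s>0.6s$. For $\tau=4800$ it is at most
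$$4s\,\frac{1-|x|^2}{1-e^{-2\varepsilon\tau}}\le\frac{24\delta s}{\varepsilon\tau}=\frac s2,$$
since this bound already holds after the waiting. Some $\tau\in[0,4800]$ thus gives the value $q(0,v)$. A choice of $\omega\in[-1,1]$ then brings the second point to $v$. ∎

**Lemma 4 (Angular motion at a small radial cost).** *Let $0<\ell\le1$, $0<\alpha\le\ell/30$, $\Delta=30\delta\alpha/\ell$ and $r\in[1-3\delta,1-\delta]$. Suppose that $\theta_2-\theta_1$ and $\tilde\theta_2-\tilde\theta_1$ lie in $[\ell/2,2\ell]$, and that $|\tilde\theta_j-\theta_j|\le\alpha$ for $j=1,2$. Then the pair with radius $r$ and angles $\theta_1,\theta_2$ can be steered to the pair with radius $r-\Delta$ and angles $\tilde\theta_1,\tilde\theta_2$ in time at most $C\alpha/\ell$.*

*Proof.* First take $\omega=0$ and $h=\pm e^{i(\theta_1+\theta_2)/2}$. By (13), the radii remain equal and the mean angle is fixed. The angular separation changes in the direction we choose, at speed at least $2\sin(\ell/4)\ge2\ell/5$. It reaches its target in time at most $5\alpha/\ell$. Next, $\mu=(\pm1,0)$ adjusts the mean angle in time at most $\alpha\le\alpha/\ell$.

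While the radius is at least $1-4\delta$, its speed is less than $5\delta$. During these two stages it therefore changes by less than $\Delta\le\delta$. Finally, wait until it equals $r-\Delta$. This takes time at most $4\Delta/\varepsilon=C\alpha/\ell$. ∎

### 5.4 The lower bounds

We construct about $1/\varepsilon$ latent vectors that are nearly orthogonal on average. Lemma 3 bounds their lengths from below, and Lemma 4 bounds their inner products.

*Proof of Theorem 3(b) and (c).* Assume $\nu_{F_n}\le\lambda$, with $0\le\lambda\le1/4$. Define
$$f(s)=\max\{\rho(x,y):x,y\in\mathbb B_\delta,\ d(x,y)\le s\}.$$
This function is positive for $s>0$ and nondecreasing. It is subadditive because $\mathbb B_\delta$ is geodesically convex, and hence continuous by uniform continuity of $\Psi'$.

*Step 1: the vectors.* Fix $0<s\le s_1$. Put $\alpha=12\delta s$, $K=\lfloor1/\delta\rfloor$ and $\mathcal I=[1-3\delta,1-2\delta]$. For $r\in\mathcal I$ and $1\le j\le K$, let
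$$\xi_j=\Psi'(re^{i(j\delta+\alpha)})-\Psi'(re^{ij\delta}).$$
The two states in this formula have $q=2r\sin(\alpha/2)/(1-r^2)\in[s,4s]$.

Any two points at distance at most $s$ are both at distance exactly $s$ from some third point. Lemma 3, (11) and the triangle inequality therefore give $f(s)\le2e^{\lambda(2\Lambda+C)}\|\xi_j\|$, that is,
$$\|\xi_j\|\ge c\,\varepsilon^{2\lambda}f(s). \tag{14}$$
The matrix $G_{jl}=\langle\xi_j,\xi_l\rangle/(\|\xi_j\|\|\xi_l\|)$ has trace $K$ and rank at most $n$. The Cauchy–Schwarz inequality for its eigenvalues gives, for every $r\in\mathcal I$,
$$K^2\le n\sum_{j,l}G_{jl}^2. \tag{15}$$

*Step 2: inner products.* Fix $j<l$ and put $J=l-j$ and $\ell=J\delta$. Then $\alpha/\ell=12s/J\le1/30$ and $\Delta=360\delta s/J$. Define
$$p(r)=\rho(re^{ij\delta},re^{il\delta}),\qquad p_{ab}=\rho(re^{i(j\delta+a\alpha)},re^{i(l\delta+b\alpha)}),\quad a,b\in\{0,1\}.$$
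For radii in $[1-4\delta,1-\delta]$, all these pairs have $q\le2J$, hence $d\le2\log(5J)$. By subadditivity, their latent distances are at most
$$R:=Cf(1)\log(2J).$$

Apply Lemma 4 from radius $r+\Delta$ to $r$, and from $r$ to $r-\Delta$. By (11),
$$p(r-\Delta)-C\lambda Rs/J\le p_{ab}\le p(r+\Delta)+C\lambda Rs/J.$$
Let $g(r)\ge0$ be the length of this interval. Since $2\langle\xi_j,\xi_l\rangle=p_{10}^2+p_{01}^2-p_{00}^2-p_{11}^2$, we have
$$|\langle\xi_j,\xi_l\rangle|\le2Rg(r). \tag{16}$$

Denote the mean over $r\in\mathcal I$ by a bar. The integral of $p(r+\Delta)-p(r-\Delta)$ over $\mathcal I$ is the difference of two integrals of $p$ over intervals of length $2\Delta$. It is therefore at most $2\Delta R$, and
$$\overline g\le CRs/J. \tag{17}$$

*Step 3: proof of (c).* Take $s=s_1$, so that $f(1)\le360f(s)$. Since $|G_{jl}|\le1$, estimates (14), (16) and (17) yield
$$\overline{G_{jl}^2}\le\overline{|G_{jl}|}\le C\varepsilon^{-4\lambda}\frac{\log^2(2J)}J.$$
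Averaging (15) gives $K^2\le CnK\varepsilon^{-4\lambda}\Lambda^3$, which is (c).

*Step 4: proof of (b).* Let $\lambda=0$. To remove the logarithms, we adapt $s$ to the encoder. Choose $s\in[\varepsilon,s_1]$ maximizing $s^{-1/4}f(s)$. Then
$$f(1)\le Cs^{-1/4}f(s),\qquad f(s/J)\le f(\max\{s/J,\varepsilon\})\le(sJ)^{-1/4}f(s),$$
where the last inequality uses $\varepsilon\le1/J$ and $s\le1$.

Changing the radius from $r-\Delta$ to $r+\Delta$ moves a point by hyperbolic distance at most $4\Delta/\delta=Cs/J$. The triangle inequality gives $\max g\le Cf(s/J)$. Combining this with (14), (16) and (17),
$$\overline{G_{jl}^2}\le\frac{CR^2\,\overline g\,\max g}{f(s)^4}\le C\log^3(2J)\;s^{-3/4}\,\frac sJ\,(sJ)^{-1/4}=C\,\frac{\log^3(2J)}{J^{5/4}}.$$
The last expression is summable in $J$. Averaging (15) now gives $K^2\le CnK$, which is (b). ∎

**Corollary 1 (Compression by at most a constant factor).** *For every large even $N$ there is a dissipative $N$-ODE whose solution manifold is a smooth graph over a planar disc, and for which every exact reduction with a continuous encoder and $\nu_{F_n}\le0$ has $n\ge cN$.*

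*Proof.* Take $\varepsilon=32/N$, use the system of Theorem 3(a) as the $N$-ODE, and apply Theorem 3(b). ∎

**Remark 1.** Comparison with proper orthogonal decomposition. For $z$ uniform on $|z|=r_\varepsilon$, the real and imaginary parts of the numbers $z^k/\sqrt k$ are centered and uncorrelated, with variances $r_\varepsilon^{2k}/(2k)$. Every affine space of dimension $2m$ therefore has squared worst-case error on $\mathcal M$ at least $\sum_{k>m}r_\varepsilon^{2k}/k$, and Fourier truncation attains this value. Linear approximation to a fixed tolerance thus needs a dimension of order $1/\varepsilon$, the same order as an exact dissipative autoencoder.

## 6 Conclusions

Representing a solution set and representing it with dissipative dynamics require different latent dimensions. The first is bounded by topology. The second is finite on a compact invariant manifold with a common contraction metric, and for dissipative problems its worst-case order is $\kappa^2w^2$. The factor $\kappa^2$ is, up to a constant, the number of Forward Euler steps per relaxation time prescribed by the bound in Observation 1. Consequently, no choice of architecture or penalty can in general combine exactness and dissipativity at size $2a+1$.

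The lower bounds concern exact reductions, a single encoder applied to every state, and a fixed latent inner product. They do not cover encoders that depend on $\mu$, or models that encode only the initial condition, as in [9]. Nor do they cover state-dependent metrics: by (12), the two-dimensional model (10) contracts the hyperbolic distance for all parameters. This suggests learning a latent metric together with the autoencoder.

We have not determined whether the exponent $1-4\lambda$ in Theorem 3(c) is optimal, or whether the order $\kappa^2w^2$ is attained on a smooth invariant manifold.

## Appendix A Auxiliary computations

**Extension of $F_n$.** Fix $\mu$ and write $\nu=\nu_{F_n}<0$, $L=L_{F_n}$ and $\tau=|\nu|/L^2$. On $\Psi'(\mathcal M)$, the map $I+\tau F_n$ has Lipschitz constant at most $\sqrt{1-\nu^2/L^2}$. Kirszbraun's theorem extends it to a map $H$ on $\mathbb R^n$ with the same constant. The field $(H-I)/\tau$ extends $F_n$ and has one-sided constant at most $\nu/2$. Its Forward Euler map with step $\tau$ is the contraction $H$.

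**Mollification in Theorem 1.** Cover $\mathcal M\times\mathcal M$ by finitely many charts modeled on orthants, with a subordinate partition of unity $\chi_j$. In each chart put
$$d_j(\xi)=\int d(\xi+\tau\zeta)\phi(\zeta)\,d\zeta,$$
where $\phi$ is a smooth probability density compactly supported in the open orthant. The function $d_j$ is smooth up to the boundary. Since $\nabla d$ is bounded and the vector fields are uniformly Lipschitz, $d_j=d+\mathcal O(\tau)$ and $\mathscr Dd_j\le-cd+\mathcal O(\tau)$ on the support of $\chi_j$. For $V_0=\sum_j\chi_jd_j$,
$$\mathscr DV_0=\sum_j\chi_j\mathscr Dd_j+\sum_j(\mathscr D\chi_j)(d_j-d)\le-cd+\mathcal O(\tau).$$
Take $\tau$ small and symmetrize in $(x,y)$.

**Secant width of a regular manifold.** Let $\mathcal M=\phi([0,1]^a)$, $\mathcal P=[0,1]^p$ and $H=F_N(\phi(\cdot);\cdot)/L_{F_N}$. Suppose that $\Gamma\ge2$ bounds the Lipschitz constant of $\phi^{-1}$ and the first and second derivatives of $\phi$ and $H$. For $\xi\neq\tilde\xi$, put $e=(\tilde\xi-\xi)/\|\tilde\xi-\xi\|$ and
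$$v=\int_0^1D\phi(\xi+t(\tilde\xi-\xi))e\,dt.$$
Define $\tilde v$ in the same way with $D_\xi H$. The vectors (6) are $v/\|v\|$ and $\tilde v/\|v\|$, and $\|v\|\ge1/\Gamma$. They are therefore $C\Gamma^4$-Lipschitz functions of $(\xi,\tilde\xi,e,\mu)$, which ranges in a subset of $[-1,1]^{3a+p}$. Dudley's entropy bound [20, Section 8.1] gives
$$w^2\le C(a+p)\log(\Gamma(a+p)).$$

**Identity (12).** For two solutions of (10),
$$\frac d{dt}\log|x-y|=-\varepsilon-\tfrac12\operatorname{Re}\big(\bar h(x+y)\big),\qquad\frac d{dt}\log(1-|x|^2)=\frac{2\varepsilon|x|^2}{1-|x|^2}-\operatorname{Re}(\bar hx).$$
In the derivative of $\log q$, the terms containing $h$ cancel, and (12) follows. The second formula also proves the invariance of $\mathbb B$, since $1-r_\varepsilon^2=2\varepsilon r_\varepsilon$.
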